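# LevelBoost: Optimal Private Large-Margin Learning in Schatten Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A margin assumption lets a classifier be learned from a sample whose size does not depend on the number of parameters. For Euclidean margins this remains true under differential privacy. We ask whether it remains true for matrix classifiers bounded in a Schatten $p$-norm, where the available private guarantees for $p<2$ grow polynomially with the matrix size. We first show that such growth is unavoidable if the learner must output a linear classifier. We then remove it for every $1<p<\infty$ using nonlinear spectral features, and determine the size-independent sample complexity up to logarithmic factors. With margin $\gamma$, error $\alpha$, and $q=p/(p-1)$, it is $\gamma^{-\max\{p,q\}}/(\alpha\varepsilon)$ under pure privacy and $\gamma^{-\max\{2,p,q/2\}}/(\alpha\varepsilon)$ under approximate privacy with polynomially small $\delta$. The non-private exponent is $\max\{2,p\}$. Pure privacy therefore preserves the exponent exactly when $p\ge2$, and approximate privacy exactly when $p\ge4/3$.

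## 1 Introduction

Many predictors are naturally matrices, including those used in multi-task learning and multi-class classification. Their complexity is often controlled by the Schatten $p$-norm, which is the $\ell_p$ norm of the singular values (Argyriou et al., 2007; Kakade et al., 2012). Taking $p<2$ favors predictors of approximately low rank and allows examples of very large Frobenius norm.

We study classification of $d\times d$ matrices $X$ with labels $y\in\{\pm1\}$. Fix $1<p<\infty$ and let $1/p+1/q=1$. A distribution has *margin $\gamma$* if some matrix $W$ satisfies
$$\|W\|_p\le1,\qquad \|X\|_q\le1\ \text{ and }\ y\langle W,X\rangle\ge\gamma\quad\text{almost surely.}\tag{1}$$
Without privacy, the sample complexity at constant error is of order $\gamma^{-\max\{2,p\}}$, up to logarithms, however large $d$ is. This follows from the Rademacher type of the Schatten classes (Tomczak-Jaegermann, 1974; Mendelson and Schechtman, 2004).

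Under differential privacy (DP), the case $p=2$ is understood. Nguyen et al. (2020) learn with $\tilde O(1/(\alpha\varepsilon\gamma^2))$ examples, even under pure DP. For $p<2$, applying their result through $\|X\|_2\le d^{1/2-1/q}$ costs an extra factor $d^{1-2/q}$. Private convex optimization in Schatten norms also pays polynomially in $d$ (Gopi et al., 2023). To our knowledge, no bound independent of $d$ was known for any $p<2$.

This leads to the question of the paper: *Can Schatten margins be learned privately at a cost independent of the matrix size, and if so, at what cost?* Our answer has three parts.

- Linear outputs do not suffice. For $1<p<2$, a private learner that returns an affine classifier needs $d^{\Omega(1)}$ examples, even at constant margin (Theorem 1 in Section 3).

- Nonlinear features remove the dependence on $d$. Grouping the singular values of each example by magnitude gives a pure DP learner with exponent $\max\{p,q\}$. Under approximate DP, our algorithm LevelBoost lowers the exponent for $p<2$ to $\max\{2,q/2\}$ (Theorems 2 and 3 in Section 4).

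- Both exponents are optimal among all private learners, whatever their output or running time (Theorem 4 in Section 5). The proof rests on a concentration inequality for a low-rank matrix hidden inside a product of Gaussian matrices.

### 1.1 Related Works

**Private learning with margins.** The closest work is Nguyen et al. (2020), whose Euclidean learner we use as a subroutine. Bun et al. (2020) obtained dimension-independent bounds by private boosting. Bassily et al. (2022) treated non-separable data and kernels, and Wang et al. (2025) gave learners that adapt to the margin. The margins in these linear and kernel results are Hilbertian. Private convex optimization has been studied in other norms, with dimension-dependent rates (Bassily et al., 2021; Gopi et al., 2023).

**Margins in normed spaces.** Non-private margin learning is governed by Rademacher type; see Mendelson and Schechtman (2004) and Ashlagi et al. (2026). Pisier (2010) studied when a duality pairing can be approximated by Hilbert space inner products, and showed that interpolation with a Hilbert space suffices. Our feature map is an explicit instance of this principle. Our main contributions are the faster approximate DP learner and the matching lower bounds.

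**One-way communication.** Feldman and Xiao (2014) related pure DP learning to one-way communication. Estimating an $\ell_p$–$\ell_q$ inner product of vectors to accuracy $\gamma$ takes $O(\gamma^{-\max\{2,p\}}\log(d/\gamma))$ bits (Andoni et al., 2023), so the non-private exponent appears there. Pairing a rank-one matrix with a contraction takes about $\sqrt d$ bits at constant accuracy (Raz, 1999; Gavinsky et al., 2007; Gosset and Smolin, 2019). In the normalization (1), that problem corresponds to $\gamma^{-q/2}$ bits. We reach $\gamma^{-q}$ by hiding a matrix of growing rank.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|_s$ for the Schatten $s$-norm, so $\|\cdot\|_2$ is the Frobenius or Euclidean norm and $\|\cdot\|_\infty$ is the operator norm. We set $\langle W,X\rangle=\operatorname{tr}(W^\top X)$. For a random variable, $\|\xi\|_{L^t}=(\mathbb E|\xi|^t)^{1/t}$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ may depend on $p$. The notation $\tilde O$ hides constants depending on $p$ and logarithms of $1/\gamma,1/\alpha,1/\varepsilon$, and of $1/\delta$ when $\delta>0$. It never hides a dependence on $d$. Throughout, $\gamma,\varepsilon\in(0,1]$ and $\alpha\in(0,1/16]$.

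### 2.1 Differential Privacy

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one example. The case $\delta=0$ is called pure DP.

Privacy must hold for all datasets with $\|X_i\|_q\le1$, whether or not they have a margin.

**Lemma 2.2** (Bun and Steinke, 2016). *Suppose an algorithm adaptively releases vectors with Euclidean sensitivities $\Delta_k$, adding isotropic Gaussian noise of variances $\sigma_k^2$. Let $\rho=\sum_k\Delta_k^2/(2\sigma_k^2)$. Then it is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.*

### 2.2 Large-Margin Learning

A *$(\gamma,\alpha)$-learner* maps $n$ independent examples to a classifier $h$. Its expected error must be at most $\alpha$ on every distribution satisfying (1). The classifier may be any measurable function unless stated otherwise.

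**Lemma 2.3** (Nguyen et al., 2020). *In any finite dimension, there is an $(\varepsilon,0)$-DP learner for distributions on the Euclidean unit ball with Euclidean margin $\gamma$. It reaches expected error $\alpha$ from $\tilde O(1/(\alpha\varepsilon\gamma^2))$ examples.*

This form follows by setting both their error and their failure probability to $\alpha/2$.

## 3 Private Linear Classifiers Pay for the Matrix Size

The most direct approach to (1) is to release a private substitute for $W$. For $p<2$ this cannot be done at a size-independent cost, even if the released matrix may have arbitrarily large norm.

**Theorem 1.** *Let $1<p<2$, $\gamma\le10^{-4}$, and $d\ge C_p\ln(2/\varepsilon)$. Every $(\varepsilon,\delta)$-DP $(\gamma,\alpha)$-learner whose outputs have the form $X\mapsto\operatorname{sign}(\langle M,X\rangle+b)$ needs*
$$n\ge\frac{c\,d^{1/p-1/2}}{\alpha\varepsilon}\quad\text{if }\delta=0,\qquad n\ge\frac{c\,d^{1/(2p)-1/4}}{\alpha\varepsilon}\quad\text{if }\delta\le c(\alpha\varepsilon/d)^4 .$$

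**Remark 3.1.** The hard examples consist of a rank-one part and a full-rank background with small singular values. Privacy forces the classifier to be noisy, and the background amplifies this noise through its large Frobenius norm. A nonlinear classifier could first delete the background by thresholding singular values. The proof is in Appendix B.

## 4 LevelBoost: Size-Independent Private Learning

Our learners rest on two ideas. The first is enough for pure DP.

**Matching spectral levels.** We group the singular values of $W$ and $X$ by magnitude. Only groups at nearby levels contribute noticeably to $\langle W,X\rangle$.

Given singular value decompositions $W=\sum_i\sigma_iu_iv_i^\top$ and $X=\sum_i\sigma_i'u_i'v_i'^\top$, define for $k\in\mathbb Z$
$$W^{[k]}=2^{k/p}\!\!\sum_{2^{-k-1}<\sigma_i^p\le2^{-k}}\!\!\sigma_iu_iv_i^\top,\qquad X^{[k]}=2^{k/q}\!\!\sum_{2^{-k-1}<(\sigma_i')^q\le2^{-k}}\!\!\sigma_i'u_i'v_i'^\top .$$
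These matrices do not depend on the choice of decomposition, and they vanish for $k<0$.

Let $k_0=\lceil p\log_2(4d/\gamma)\rceil$. Let $\mathcal H$ be the space of tuples $U=(U_0,\dots,U_{k_0})$ of $d\times d$ matrices, with
$$[U,V]=\sum_k2^{-k}\langle U_k,V_k\rangle,\qquad |U|_s=\Big(\sum_k2^{-k}\|U_k\|_s^s\Big)^{1/s},\qquad |U|_\infty=\max_k\|U_k\|_\infty .$$
Then $|\cdot|_2$ is the Euclidean norm of the inner product $[\cdot,\cdot]$. Hölder's inequality $|[U,V]|\le|U|_s|V|_{s'}$ holds for conjugate $s,s'$. Define
$$\bar W=(W^{[k]})_{k=0}^{k_0},\qquad \Psi_j(X)=2^{-j/q}\,(X^{[k+j]})_{k=0}^{k_0}.$$
The feature $\Psi_j(X)$ is computed from $X$ alone. We retain only the offsets
$$J=\{j\in\mathbb Z:-p\ell\le j\le q\ell\},\qquad \ell=\log_2\frac{16(p+q)}\gamma,\qquad N=|J|.$$

**Lemma 4.1.** *If $\|W\|_p\le1$ and $\|X\|_q\le1$, then for all $s\in[1,\infty]$ and $j\in\mathbb Z$,*
$$|\bar W|_s\le2^{1/s},\qquad|\Psi_j(X)|_s\le2^{(j+1)/s-j/q},\qquad\Big|\langle W,X\rangle-\sum_{j\in J}[\bar W,\Psi_j(X)]\Big|\le\frac\gamma2 .$$

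Taking $s=2$ turns (1) into a Euclidean margin problem, to which Lemma 2.3 applies.

**Theorem 2.** *For every $1<p<\infty$ and every $d$, there is an $(\varepsilon,0)$-DP $(\gamma,\alpha)$-learner with*
$$n=\tilde O\Big(\frac1{\alpha\varepsilon\,\gamma^{\max\{p,q\}}}\Big).$$

**Separate norms for sensitivity and noise.** Let $p<2$. At large offsets, $\Psi_j(X)$ is large in Euclidean norm but small in operator norm. The Euclidean reduction pays for the large norm twice: once in the influence of a training example, and once in the effect of noise on a prediction. We avoid the first payment by regularizing in two norms at once.

Let $q_j=\max\{2,j\}$, let $p_j$ be its conjugate, and put
$$g_j=2^{(j+1)/q_j-j/q},\qquad e_j=2^{(j+1)/2-j/q}.$$
By Lemma 4.1, $|\Psi_j(X)|_{q_j}\le g_j$ and $|\Psi_j(X)|_2\le e_j$. Step 2 of Algorithm 1 has Euclidean sensitivity proportional to $g_j$, so offset $j$ costs $g_je_j$ in place of $e_j^2$. Boosting lets us fit each offset separately, with its own noise level.

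> **Algorithm 1: LevelBoost**
>
> **Input:** examples $(X_i,y_i)_{i=1}^n$, margin $\gamma$, accuracy parameter $\alpha$, rounds $T$, stepsize $\eta$, regularization $\lambda$.
>
> Set $F_0=0$. For $t=0,\dots,T-1$:
>
> 1. Set $z_{t,i}=\alpha^{1-t/T}\exp(-y_iF_t(X_i))$ and $w_{t,i}=\min\{1,z_{t,i}\}$.
> 2. For each $j\in J$, set $\Gamma_{t,j}=\frac1n\sum_iw_{t,i}\,y_i\Psi_j(X_i)$ and
> $$U_{t,j}=\arg\max_{U\in\mathcal H}\ [U,\Gamma_{t,j}]-\frac\lambda2\big(|U|_{p_j}^2+|U|_2^2\big).$$
> 3. Draw independent centered isotropic Gaussians $Z_{t,j}$ in $(\mathcal H,[\cdot,\cdot])$ with variance $\sigma_j^2=\eta\gamma/(4Ne_j^2)$. Set
> $$F_{t+1}(X)=F_t(X)+\sum_{j\in J}[\eta U_{t,j}+Z_{t,j},\Psi_j(X)].$$
>
> **Output:** $h=\operatorname{sign}F_T$.

**Theorem 3.** *Let $1<p<2$, $0<\delta\le\alpha$, and $\Lambda=\ln(1/\alpha)$. Choose*
$$\lambda=\frac{\alpha\gamma}{N\Lambda},\qquad R=\frac{16N}\lambda,\qquad T=\Big\lceil\frac{128\Lambda R^2}{\gamma^2}\Big\rceil,\qquad\eta=\frac{4\Lambda}{\gamma T}.$$
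*For every $d$, Algorithm 1 is an $(\varepsilon,\delta)$-DP $(\gamma,37\alpha)$-learner whenever*
$$n\ge C_p\,\frac{N^{5/2}\Lambda^{3/2}\sqrt{\ln(1/\delta)}}{\alpha\varepsilon\,\gamma^{\max\{2,q/2\}}}.$$

**Remark 4.2.** Since $N=O_p(\log(2/\gamma))$, running the algorithm with $\alpha/37$ and $\min\{\delta,\alpha/37\}$ gives error $\alpha$ from $\tilde O(\gamma^{-\max\{2,q/2\}}/(\alpha\varepsilon))$ examples. Together with Theorem 2 for $p\ge2$, this gives the exponent $\max\{2,p,q/2\}$ for all $p$. The proofs for this section are in Appendix C.

**Remark 4.3.** Our results concern sample size. LevelBoost uses singular value decompositions and polynomially many strongly convex minimizations, which we take to be solved exactly. The learner in Theorem 2 inherits an exponential running time from Lemma 2.3. Appendix E extends Theorem 2 to all norms obtained by complex interpolation with a Euclidean norm.

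## 5 Both Exponents Are Optimal

**Theorem 4.** *Let $1<p<\infty$, $\gamma\le10^{-6}$, and $d\ge\gamma^{-2\max\{p,q\}}/\varepsilon$. Every $(\varepsilon,\delta)$-DP $(\gamma,\alpha)$-learner needs*
$$n\ge\frac{c_p}{\alpha\varepsilon\,\gamma^{\max\{p,q\}}}\quad\text{if }\delta=0,\qquad n\ge\frac{c_p}{\alpha\varepsilon\,\gamma^{\max\{2,p,q/2\}}}\quad\text{if }\delta\le c(\alpha\varepsilon\gamma^q)^9 .$$

To describe the hard distributions, let $d=Kr$. The hidden parameter is a pair $\theta=(A,B)$ of independent standard Gaussian $d\times r$ matrices. Each example uses a uniform sign $y$ and fresh standard Gaussian matrices $A',B'\in\mathbb R^{d\times(d-r)}$ and $Z\in\mathbb R^{d\times d}$:
$$Y=AB^\top+A'B'^\top+\sqrt d\,Z,\qquad X=\frac{y\,Y}{16\,d^{1+1/q}}.\tag{2}$$
Up to an exponentially unlikely event, this distribution has margin $\Omega(K^{-1/q})$. The main step is to show that any fixed classifier is accurate for only an exponentially small fraction of the parameters.

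**Lemma 5.1.** *Let $K$ be a positive multiple of $3200$, and let $r\ge K$. For every measurable $h:\mathbb R^{d\times d}\to\{\pm1\}$, the function $\varphi_h(\theta)=\mathbb E[y\,h(X)\mid\theta]$ satisfies*
$$\mathbb P_\theta\big(\varphi_h(\theta)\ge1/2\big)\le2^{-K/1600}.$$

**Remark 5.2.** The two noise terms have different roles. The term $Z$ smooths $h$, so that it has a bounded gradient. The term $A'B'^\top$ completes $AB^\top$ to a product of square Gaussian matrices, which is unchanged when the columns of both factors are rotated together. As a result, the $r$ hidden columns carry only about a $1/K$ share of the squared gradient. When $r\ge K$, this holds in all moments up to order $K$. The proofs are in Appendix D.

**Remark 5.3.** The hard instances have size polynomial in $1/\gamma$ and $1/\varepsilon$. Allowing factors polylogarithmic in $d$ would therefore not improve either exponent. Table 1 summarizes the results.

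*Table 1: The exponent of $1/\gamma$ in the size-independent sample complexity. The first row and the case $p=2$ were known.*

| | $1<p<4/3$ | $4/3\le p<2$ | $p\ge2$ |
|---|:-:|:-:|:-:|
| No privacy | $2$ | $2$ | $p$ |
| Approximate DP | $q/2$ | $2$ | $p$ |
| Pure DP | $q$ | $q$ | $p$ |

## 6 Conclusion

Every Schatten margin class with $1<p<\infty$ can be learned privately at a cost independent of the matrix size, and we have determined that cost up to logarithmic factors. For $p<2$ the classifier must be nonlinear. For $p<4/3$, non-private, approximately private, and purely private learning have three different exponents.

Our analysis assumes separable data, and the approximate DP lower bound requires polynomially small $\delta$. The optimal agnostic rates, the range of larger $\delta$, and the sample complexity of polynomial-time pure DP learners are not determined here.

## Appendix A: Technical Lemmas

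**Lemma A.1.** *The following standard facts hold.*

(i) *(Davidson and Szarek, 2001.) Let $G$ be a standard Gaussian $d\times r$ matrix with $r\le d$, and let $u\ge0$. Each of the events $\sigma_{\max}(G)>\sqrt d+\sqrt r+u$ and $\sigma_{\min}(G)<\sqrt d-\sqrt r-u$ has probability at most $e^{-u^2/2}$. Integrating gives $\big\|\|G\|_\infty\big\|_{L^t}\le2\sqrt d+\sqrt t\le3\sqrt d$ for even $t\le d$.*

(ii) *(Pisier, 1986.) If $\theta$ is standard Gaussian, $f$ is bounded and smooth, and $t\ge2$, then $\|f-\mathbb Ef\|_{L^t}\le\frac\pi2\sqrt t\,\big\|\|\nabla f\|_2\big\|_{L^t}$.*

(iii) *(Gross, 1975.) For a smooth positive function $f$ of a standard Gaussian vector, $\mathbb E[f\ln(f/\mathbb Ef)]\le\frac12\mathbb E[\|\nabla f\|_2^2/f]$. By hypercontractivity, every quadratic polynomial $u$ satisfies $\|u\|_{L^t}\le(t-1)\|u\|_{L^2}$ for $t\ge2$.*

(iv) *(Ball et al., 1994.) For $1<s\le2$, the function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex with respect to $\|\cdot\|_s$.*

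The next lemma converts the rarity of accurate classifiers into sample lower bounds. Its pure DP part is a packing argument (Hardt and Talwar, 2010). Its approximate DP part combines the score method for bounding Fisher information (Cai et al., 2023, 2024) with the log-Sobolev bound on mutual information (Aras et al., 2019).

**Lemma A.2.** *Let $\theta\sim\mathcal N(0,I_D)$. Let $\mu$ be a polynomial map whose Jacobian $\mu'(\theta)$ has operator norm $\sigma(\theta)$, with $\mathbb E\sigma(\theta)^2\le18$. Let $Q_\theta$ be the law of a labeled $d\times d$ example produced from $\mu(\theta)+Z$ by a fixed randomized map, where $Z$ is standard Gaussian. Consider an $(\varepsilon,\delta)$-DP $(\gamma,\alpha)$-learner for matrices of size at least $d+1$, and put $\varphi_h(\theta)=\mathbb E_{Q_\theta}[y\,h(X\oplus0)]$. Suppose that, for some $\kappa\ge2$:*

(a) *$\mathbb P_\theta(\varphi_h(\theta)\ge1/2)\le2^{-\kappa}$ for every possible output $h$;*

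(b) *with probability at least $0.99$ over $\theta$, $Q_\theta$ is within total variation $\varepsilon/(64\kappa)$ of a distribution with margin $2\gamma$.*

*Then $n\ge c\kappa/(\alpha\varepsilon)$ if $\delta=0$, and $n\ge c\sqrt\kappa/(\alpha\varepsilon)$ if $\delta\le c(\alpha\varepsilon/\kappa)^3/D^2$.*

*Proof.* By padding with zeros, assume the matrix size is $d+1$. Call $(0\oplus1,+1)$ the dummy example. Extend the learner to all inputs by replacing examples outside the unit ball with the dummy, which preserves privacy. Classifiers are extended outside the ball in a fixed way, affinely if they are affine.

Let $\beta=16\alpha$. We may assume $n\beta\le\kappa/\varepsilon$, since otherwise both conclusions hold. Draw each example from $Q_\theta$ with probability $\beta$, and let it be the dummy otherwise.

**Accuracy.** Fix $\theta$ as in (b). Let $Q^*$ be the nearby distribution, and let $W$ witness its margin. The mixture of $Q^*$ with the dummy has margin $\gamma$, witnessed by $(W\oplus1)/2$. When trained on this mixture, the learner has expected error at most $\alpha/\beta=1/16$ on $Q^*$.

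Replacing $Q^*$ by $Q_\theta$ in training and testing adds at most $(n\beta+1)\varepsilon/(64\kappa)\le1/32$. The error of $h$ on $Q_\theta$ is $(1-\varphi_h(\theta))/2$, and by Markov's inequality it exceeds $1/4$ with probability at most $3/8$. Averaging over $\theta$ gives
$$\mathbb P\big(\varphi_h(\theta)\ge1/2\big)\ge3/5.\tag{3}$$

**Pure privacy.** With probability at least $9/10$, at most $10n\beta$ examples come from $Q_\theta$. Let $h_0$ be the output on the all-dummy dataset, which is independent of $\theta$. By (3), group privacy, and (a),
$$\tfrac12\le e^{10\varepsilon n\beta}\,\mathbb P\big(\varphi_{h_0}(\theta)\ge1/2\big)\le e^{10\varepsilon n\beta}\,2^{-\kappa}.$$
This proves the first claim.

**Approximate privacy.** Apply data processing for relative entropy to the event in (3). Using (a), we get
$$I(\theta;h)\ge(3\kappa/5-1)\ln2\ge\kappa\ln2/10.\tag{4}$$
We now bound $I(\theta;h)$ from above. Mutual information is the supremum over finite quantizations of $h$, and each quantization is private. We may therefore assume that $h$ takes finitely many values.

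Fix $\theta$ and write $\sigma=\sigma(\theta)$. Let $s_i=\mu'(\theta)^\top Z_i$ if example $i$ comes from $Q_\theta$, and $s_i=0$ otherwise. Differentiating the Gaussian density gives
$$m(h):=\nabla_\theta\ln\mathbb P(h\mid\theta)=\mathbb E\Big[\sum_is_i\,\Big|\,h\Big],\qquad \mathcal I:=\mathbb E\|m(h)\|_2^2=\sum_i\mathbb E\langle m(h),s_i\rangle .$$
Let $h'$ be the output after example $i$ is replaced by an independent copy. Put $\xi=\langle m(h),s_i\rangle$ and $\xi'=\langle m(h'),s_i\rangle$. Since $h'$ is independent of $s_i$ and has the law of $h$,
$$\mathbb E\xi'=0,\qquad \mathbb E|\xi'|\le\beta\sigma\sqrt{\mathcal I}.$$
Gaussian fourth moments and Jensen's inequality give $\mathbb E\|s_i\|_2^4\le3(\sigma^2D)^2$ and $\mathbb E\|m(h)\|_2^4\le3(n\sigma^2D)^2$. Hence $\mathbb E\xi^2$ and $\mathbb E\xi'^2$ are both at most $3n\sigma^4D^2$.

For every $u>0$, privacy implies
$$\mathbb P(\xi>u)\le(1+2\varepsilon)\mathbb P(\xi'>u)+\delta,\qquad\mathbb P(\xi<-u)\ge(1-\varepsilon)\mathbb P(\xi'<-u)-\delta .$$
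Integrate these over $u\in[0,u_0]$ and use the second moments beyond $u_0$. This gives
$$\mathbb E\xi\le2\varepsilon\beta\sigma\sqrt{\mathcal I}+2\delta u_0+6n\sigma^4D^2/u_0 .$$
Optimizing $u_0$ and summing over $i$ yields $\mathcal I\le2n\varepsilon\beta\sigma\sqrt{\mathcal I}+7n^{3/2}\sqrt\delta\,\sigma^2D$. Therefore
$$\mathcal I\le\sigma^2\big(4(n\varepsilon\beta)^2+14n^{3/2}\sqrt\delta\,D\big).$$
Each function $\theta\mapsto\mathbb P(h\mid\theta)$ is smooth, and it is either positive everywhere or identically zero. Apply Lemma A.1(iii) to the positive ones and sum over $h$:
$$I(\theta;h)\le\tfrac12\mathbb E_\theta\mathcal I\le36(n\varepsilon\beta)^2+126\,n^{3/2}\sqrt\delta\,D .$$
Since $n\le\kappa/(\varepsilon\beta)$, the assumption on $\delta$ makes the last term at most $1/20$. Comparing with (4) gives $n\varepsilon\beta\ge\sqrt\kappa/30$. ∎

## Appendix B: Proof of the Lower Bound for Linear Classifiers

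*Proof of Theorem 1.* It suffices to treat matrices of size $d+1$. Let $\theta=(a,b)$ be standard Gaussian in $\mathbb R^{2d}$, and let $\tau=d^{1/2-1/q}=d^{1/p-1/2}$. Each example uses a uniform sign $y$, fresh standard Gaussian vectors $a',b'$, and a fresh standard Gaussian matrix $G$:
$$Y=(a+a')(b+b')^\top+\tau G,\qquad X=\frac{yY}{19d}.$$
This fits Lemma A.2 with $\mu(\theta)=\theta$ and $D=2d$. Set $\kappa=\tau/8$, which is at least $2$ when $d\ge C_p$.

**Condition (a).** Let $M$ be the $d\times d$ block of the classifier's matrix. If $M=0$, then $\varphi_h=0$. Otherwise rescale so that $\|M\|_2=1$, and put $u=(a+a')^\top M(b+b')$.

Given $a,b,a',b'$, the variable $\langle M,yY\rangle$ has law $\mathcal N(\pm u,\tau^2)$ under the two labels. These laws are within total variation $|u|/\tau$, so $|\varphi_h(\theta)|\le\mathbb E[\,|u|\mid\theta]/\tau$. Since $\|u\|_{L^2}=2$, Lemma A.1(iii) gives $\|\varphi_h\|_{L^\kappa}\le2\kappa/\tau=1/4$. Markov's inequality proves (a).

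**Condition (b).** With probability $1-Ce^{-cd}$, both $\|a\|_2$ and $\|b\|_2$ lie in $[\sqrt d/2,2\sqrt d]$. Fix such a $\theta$. Let $\hat a,\hat b$ be the corresponding unit vectors, and let $W=\hat a\hat b^\top$. With probability $1-Ce^{-cd}$ over the example,
$$\|a'\|_2,\|b'\|_2\le2\sqrt d,\quad\langle a',\hat a\rangle,\langle b',\hat b\rangle\ge-\tfrac{\sqrt d}4,\quad\|G\|_\infty\le3\sqrt d,\quad\langle W,G\rangle\ge-\tfrac{\sqrt d}{32}.$$
On this event, $\|Y\|_q\le16d+3d$ and $\langle W,Y\rangle\ge d/16-d/32$. Conditioning on it gives a distribution with margin $1/608\ge2\gamma$. Finally, $Ce^{-cd}\le\varepsilon/(64\kappa)$ by the assumption on $d$. Lemma A.2 gives both bounds. ∎

## Appendix C: Proofs and Analysis of the Learners

*Proof of Lemma 4.1.* We have $\|W^{[k]}\|_\infty\le1$. A singular value at level $k$ satisfies $2^{-k}<2\sigma_i^p$, so $\sum_k2^{-k}\operatorname{rank}W^{[k]}\le2$. The same two facts hold for $X^{[k]}$. For finite $s$, it follows that
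$$|\bar W|_s^s\le2,\qquad|\Psi_j(X)|_s^s\le2^{-js/q}\sum_k2^{-k}\operatorname{rank}X^{[k+j]}\le2^{-js/q}\,2^{j+1}.$$
The case $s=\infty$ is immediate.

Let $W'=\sum_{k\le k_0}2^{-k/p}W^{[k]}$. Then $\|W-W'\|_\infty\le\gamma/(4d)$ and $\|X\|_1\le d$, so $|\langle W-W',X\rangle|\le\gamma/4$. Because $1/p+1/q=1$,
$$\langle W',X\rangle=\sum_{k\le k_0}\sum_{j\in\mathbb Z}2^{-k/p}2^{-(k+j)/q}\langle W^{[k]},X^{[k+j]}\rangle=\sum_{j\in\mathbb Z}[\bar W,\Psi_j(X)].$$
Hölder's inequality with the exponent pairs $(1,\infty)$ and $(\infty,1)$ gives
$$|[\bar W,\Psi_j(X)]|\le2\min\{2^{-j/q},\,2^{j/p}\}.$$
Since $1-2^{-x}\ge x/2$ on $[0,1]$, the terms with $j\notin J$ sum in absolute value to at most $4(p+q)2^{-\ell}=\gamma/4$. ∎

*Proof of Theorem 2.* Put $\Psi=\sum_{j\in J}\Psi_j$ and $\nu=\max\{p,q\}$. Under (1), Lemma 4.1 gives $y[\bar W,\Psi(X)]\ge\gamma/2$ and $|\bar W|_2\le\sqrt2$. For every $X$ in the unit ball, it also gives
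$$|\Psi(X)|_2\le\sqrt2\,N\max_{j\in J}2^{j(1/2-1/q)}\le\sqrt2\,N\,2^{\ell(\nu/2-1)}.$$
After rescaling to the unit ball of $\mathcal H$, the Euclidean margin is at least $c_p\gamma^{\nu/2}/N$. Apply Lemma 2.3 to the transformed examples. The transformation acts on each example separately, so it preserves privacy. ∎

*Proof of Theorem 3.* The capped weights come from smooth boosting (Domingo and Watanabe, 2000; Servedio, 2003). Each release is an output perturbation (Chaudhuri et al., 2011). As in Jain and Thakurta (2014), we measure the noise only through its effect on predictions.

For $j\le2$ we have $g_j=e_j\le2^{3/2}$, because $q>2$. For $j\ge2$ we have $g_j\le2^{3/2-j/q}$, and hence $g_je_j\le4\cdot2^{j(1/2-2/q)}$. Thus
$$g_j^2\le8,\qquad\bar g:=\max_{j\in J}g_je_j\le C_p\max\{1,\gamma^{2-q/2}\}.\tag{5}$$
Also, $q_j\le N$ for all $j\in J$.

**Privacy guarantee.** Fix the releases of all earlier rounds. Then $w_{t,i}$ depends only on example $i$, so neighboring datasets give $|\Gamma_{t,j}-\Gamma'_{t,j}|_{q_j}\le2g_j/n$.

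The norm $|U|_{p_j}$ is the Schatten $p_j$-norm of the block diagonal matrix $\bigoplus_k2^{-k/p_j}U_k$, so Lemma A.1(iv) applies to it. With $V=U_{t,j}-U'_{t,j}$, the optimality conditions and strong convexity give
$$\lambda(p_j-1)|V|_{p_j}^2+\lambda|V|_2^2\le[V,\Gamma_{t,j}-\Gamma'_{t,j}]\le\frac{2g_j}n|V|_{p_j}\le\lambda(p_j-1)|V|_{p_j}^2+\frac{g_j^2}{\lambda(p_j-1)n^2}.$$
Since $1/(p_j-1)=q_j-1\le N$, we obtain $|V|_2^2\le Ng_j^2/(\lambda n)^2$.

The output is a function of the releases $\eta U_{t,j}+Z_{t,j}$. Lemma 2.2 applies to them with
$$\rho\le T\sum_{j\in J}\frac{\eta^2Ng_j^2}{2\lambda^2n^2\sigma_j^2}\le\frac{2T\eta N^3\bar g^2}{\gamma\lambda^2n^2}=\frac{8\Lambda^3N^5\bar g^2}{\alpha^2\gamma^4n^2}.$$
By (5) and the assumption on $n$, we have $\rho\le\varepsilon^2/(9\ln(1/\delta))$. This implies $(\varepsilon,\delta)$-DP.

**Utility guarantee.** Fix a sample satisfying (1), and let $u_t(X)=\sum_{j\in J}[U_{t,j},\Psi_j(X)]$. Comparing $U_{t,j}$ with $0$ in Step 2 gives $|U_{t,j}|_{p_j}\le2g_j/\lambda$. Hence $|u_t(X)|\le16N/\lambda=R$.

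Comparing it with $\bar W$ gives $[U_{t,j},\Gamma_{t,j}]\ge[\bar W,\Gamma_{t,j}]-3\lambda$, because $|\bar W|_{p_j}^2+|\bar W|_2^2\le6$. Sum over $j$ and use Lemma 4.1 to obtain
$$\frac1n\sum_iw_{t,i}\Big(\frac\gamma2-y_iu_t(X_i)\Big)\le3N\lambda.\tag{6}$$

Write $\mathbb E_t$ for expectation over the noise of round $t$. The variable $\sum_j[Z_{t,j},\Psi_j(X_i)]$ is a centered Gaussian with variance at most $\sum_j\sigma_j^2e_j^2=\eta\gamma/4$. Since $\Lambda/T=\eta\gamma/4$,
$$\mathbb E_t\frac{z_{t+1,i}}{z_{t,i}}\le e^x,\qquad x=\eta\Big(\frac{3\gamma}8-y_iu_t(X_i)\Big).$$
The choice of $T$ ensures $\eta\le\gamma/(32R^2)$. Hence $|x|\le2\eta R\le1$ and $x^2\le\eta\gamma/8$. Therefore
$$\mathbb E_t\frac{z_{t+1,i}}{z_{t,i}}-1\le x+x^2\le\eta\Big(\frac\gamma2-y_iu_t(X_i)\Big).\tag{7}$$

Let $\psi(z)=z$ for $0<z\le1$ and $\psi(z)=1+\ln z$ for $z>1$. This function is concave, so $\psi(z')-\psi(z)\le\min\{1,z\}(z'/z-1)$. Define $P_t=\frac1n\sum_i\psi(z_{t,i})$. By (6) and (7), $\mathbb E_tP_{t+1}\le P_t+3\eta N\lambda$. Since $P_0=\alpha$,
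$$\mathbb EP_T\le\alpha+3T\eta N\lambda=13\alpha.$$
A misclassified example has $z_{T,i}\ge1$, so the expected training error is at most $13\alpha$.

Finally, replace example $i$ by an independent copy. The probability that the resulting classifier errs on $(X_i,y_i)$ equals the expected population error. By privacy, it is at most $e^\varepsilon\,\mathbb P(h(X_i)\ne y_i)+\delta$. Averaging over $i$ bounds the expected population error by $13e\alpha+\delta\le37\alpha$. ∎

## Appendix D: Proof of the General Lower Bound

*Proof of Lemma 5.1.* The use of symmetry is related to the bound of Dembo et al. (2001) on the maximal correlation between a sum and a partial sum. Here we apply a rotational symmetry to gradients, which also controls high moments.

Let $c_0=1/(16d^{1+1/q})$, and define
$$f(Y)=\tfrac12\big(h(c_0Y)-h(-c_0Y)\big),\qquad H(S)=\mathbb E_Zf(S+\sqrt d\,Z).$$
The function $H$ is smooth, with $\nabla H(S)=d^{-1/2}\,\mathbb E[Zf(S+\sqrt dZ)]$. Since $|f|\le1$, testing against a unit matrix gives $\|\nabla H(S)\|_2\le d^{-1/2}$.

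Let $\mathbf A=(A\ \ A')$ and $\mathbf B=(B\ \ B')$. These are independent standard Gaussian $d\times d$ matrices, and
$$\varphi_h(\theta)=\mathbb E\big[H(\mathbf A\mathbf B^\top)\mid\theta\big].$$
The function $f$ is odd and the unconditional law of $Y$ is symmetric, so $\mathbb E\varphi_h=0$.

Put $M=\nabla H(\mathbf A\mathbf B^\top)$. Then $\nabla_A\varphi_h=\mathbb E[MB\mid\theta]$ and $\nabla_B\varphi_h=\mathbb E[M^\top A\mid\theta]$. Let $t=K/1600$, an even integer with $t\le r$. By Jensen's and Minkowski's inequalities,
$$\big\|\,\|\nabla\varphi_h\|_2^2\,\big\|_{L^{t/2}}\le\big\|\,\|MB\|_2^2\,\big\|_{L^{t/2}}+\big\|\,\|M^\top A\|_2^2\,\big\|_{L^{t/2}}.\tag{8}$$

Let $O$ be an independent Haar orthogonal $d\times d$ matrix, and let $O_r$ consist of its first $r$ columns. The pair $(\mathbf AO,\mathbf BO)$ has the same law as $(\mathbf A,\mathbf B)$. It also has the same product $\mathbf A\mathbf B^\top$, and hence the same $M$. Therefore $MB$ has the law of $M\mathbf BO_r$, where $O_r$ is independent of $M\mathbf B$.

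For a fixed unit row vector $v$, the variable $\|vO_r\|_2^2$ has the $\mathrm{Beta}(r/2,(d-r)/2)$ law. Its moments satisfy
$$\mathbb E\|vO_r\|_2^t=\prod_{i=0}^{t/2-1}\frac{r+2i}{d+2i}\le\Big(\frac{r+t}d\Big)^{t/2}\le\Big(\frac2K\Big)^{t/2}.$$
Apply Minkowski's inequality over the rows of $M\mathbf B$:
$$\big(\mathbb E_O\|M\mathbf BO_r\|_2^t\big)^{2/t}\le\frac2K\|M\mathbf B\|_2^2\le\frac2K\cdot\frac{\|\mathbf B\|_\infty^2}d .$$
By Lemma A.1(i), the first term on the right of (8) is at most $18/K$. The same argument bounds the second. Lemma A.1(ii) now gives
$$\|\varphi_h\|_{L^t}\le\frac\pi2\sqrt t\cdot\frac6{\sqrt K}\le\frac14 .$$
By Markov's inequality, $\mathbb P(\varphi_h\ge1/2)\le2^{-t}$. ∎

*Proof of Theorem 4.* We prove the bounds involving $q$ first, and then the bound with exponent $\max\{2,p\}$.

**Exponents $q$ and $q/2$.** Let $K$ be the largest multiple of $3200$ not exceeding $(256\gamma)^{-q}$. Since $\gamma\le10^{-6}$, we have $K\ge\frac12(256\gamma)^{-q}$. Let $r=\lceil K/\varepsilon\rceil$. Within this part, $d$ denotes $Kr$. Since $Kr+1\le\gamma^{-2q}/\varepsilon$, the construction fits in the matrix size allowed by the theorem.

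The model (2) fits Lemma A.2 with $\mu(A,B)=AB^\top/\sqrt d$ and $D=2dr\le8K^3/\varepsilon^2$. Its Jacobian satisfies $\sigma(\theta)^2\le(\|A\|_\infty^2+\|B\|_\infty^2)/d$, which has mean at most $18$. Lemma 5.1 gives condition (a) with $\kappa=K/1600$.

For condition (b), Lemma A.1(i) shows that with probability at least $0.99$, all singular values of $A$ and $B$ lie in $[\sqrt d/2,2\sqrt d]$. Fix such a $\theta$. Then $AB^\top$ has $r$ nonzero singular values, all in $[d/4,4d]$. Let $\Pi$ be the matrix obtained by replacing each of them by $1$. Thus
$$\langle\Pi,AB^\top\rangle\ge rd/4,\qquad\|\Pi\|_p=r^{1/p},\qquad\|\Pi\|_2^2=r.$$
Except with probability $3e^{-d/2}$, the operator norms of $A'$, $B'$, and $Z$ are at most $3\sqrt d$. In that case $\|Y\|_\infty\le16d$, so $\|X\|_q\le1$.

Given $B'$ with $\|B'\|_\infty\le3\sqrt d$, the variable $\langle\Pi,A'B'^\top+\sqrt dZ\rangle$ is a centered Gaussian with variance $\|\Pi B'\|_2^2+dr\le10dr$. It falls below $-rd/8$ with probability at most $e^{-rd/1280}\le e^{-d/2}$. Outside an event of probability $4e^{-d/2}$, we therefore have $\|X\|_q\le1$ and
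$$y\,\langle r^{-1/p}\Pi,X\rangle\ge\frac{rd/8}{16\,r^{1/p}d^{1+1/q}}=\frac{K^{-1/q}}{128}\ge2\gamma .$$
Since $d\ge K^2/\varepsilon$, we have $4e^{-d/2}\le8/d\le\varepsilon/(64\kappa)$. This proves (b).

The assumption $\delta\le c(\alpha\varepsilon\gamma^q)^9$ implies the condition on $\delta$ in Lemma A.2, because $K\le\gamma^{-q}$. That lemma gives $n\ge c_p\gamma^{-q}/(\alpha\varepsilon)$ under pure DP and $n\ge c_p\gamma^{-q/2}/(\alpha\varepsilon)$ under approximate DP.

**Exponent $\max\{2,p\}$.** This part is a standard shattering argument. Let $k=\lfloor\gamma^{-\max\{2,p\}}\rfloor$, and let $E_{ij}$ denote the matrix units. Take $X_i=E_{ii}$ if $p\ge2$, and $X_i=E_{1i}$ otherwise, for $1\le i\le k$. For any signs $b_i$, the matrix $W=\gamma\sum_ib_iX_i$ satisfies $\|W\|_p\le1$ and $b_i\langle W,X_i\rangle=\gamma$.

Choose the signs uniformly. Put mass $1-4\alpha$ on $(X_1,b_1)$ and mass $4\alpha/(k-1)$ on each other $(X_i,b_i)$. Outputs on neighboring datasets are within total variation $e^\varepsilon-1+\delta\le3\varepsilon$. Flipping $b_i$ for $i\ge2$ changes $4\alpha n/(k-1)$ examples on average. It therefore changes the output law by at most $\Delta=12\alpha\varepsilon n/(k-1)$ in total variation.

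The average error is then at least $4\alpha(1-\Delta)/2$. For this to be at most $\alpha$ we need $\Delta\ge1/2$, that is, $n\ge(k-1)/(24\alpha\varepsilon)$. Taking the larger of the bounds from the two parts proves the theorem. ∎

## Appendix E: Extension to Interpolation Norms

The Euclidean reduction behind Theorem 2 applies beyond matrices. The argument below is the dual form of the interpolation estimate studied by Pisier (2010).

**Proposition E.1.** *Fix $\vartheta\in(0,1)$. Let $E=[E_0,E_1]_\vartheta$ be the complex interpolation space between an arbitrary normed space $E_0$ on $\mathbb C^m$ and the Euclidean space $E_1$. Consider distributions with $\|x\|_{E^*}\le1$ and $y\operatorname{Re}\langle w,x\rangle\ge\gamma$ almost surely, for some $\|w\|_E\le1$, where the pairing is bilinear. An $(\varepsilon,0)$-DP learner reaches expected error $\alpha$ from $\tilde O(\gamma^{-2/\vartheta}/(\alpha\varepsilon))$ examples, with constants depending only on $\vartheta$. The exponent $2/\vartheta$ cannot be improved for any $\vartheta$.*

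*Proof.* Round each example to a finite $(\gamma/2)$-net of the unit ball of $E^*$, which leaves margin $\gamma/2$. We have $E^*=[E_0^*,E_1^*]_\vartheta$ isometrically (Bergh and Löfström, 1976, Section 4.5).

Hence there are bounded continuous functions $f,g_x$ on the strip $0\le\operatorname{Re}z\le1$, analytic inside, with $f(\vartheta)=w$ and $g_x(\vartheta)=x$. On the line $\operatorname{Re}z=i$, for $i\in\{0,1\}$, they satisfy $\|f(z)\|_{E_i}\le2$ and $\|g_x(z)\|_{E_i^*}\le2$. Fix one $g_x$ for each net point.

Let $\omega$ be the harmonic measure of the strip at $\vartheta$, and define $b$ by $e^{-b\vartheta}=\gamma/16$. Then
$$\langle w,x\rangle=\int e^{b(z-\vartheta)}\langle f(z),g_x(z)\rangle\,d\omega(z).$$
The line $\operatorname{Re}z=0$ contributes at most $4e^{-b\vartheta}=\gamma/4$ in modulus. The real part of the contribution from $\operatorname{Re}z=1$ is a real $L^2(\omega)$ inner product. One factor is the feature $g_x$, of norm at most $2$. The other does not depend on $x$ and has norm at most $2e^{b(1-\vartheta)}$.

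The finitely many features thus have Euclidean margin at least $(\gamma/16)e^{-b(1-\vartheta)}=(\gamma/16)^{1/\vartheta}$, and Lemma 2.3 applies in their span.

For optimality, take $E_0$ to be the Schatten $1$-class and $E_1$ the Schatten $2$-class. Then $E$ is the Schatten $p$-class with $q=2/\vartheta$, and Theorem 4 applies to its real matrices. ∎
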